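# Finding Exemplars without Rounding via Randomly Discounted Sparse Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to select representatives from $N$ points with known pairwise dissimilarities is to minimize an encoding cost plus an $\ell_{1,q}$ penalty and keep the nonzero rows of the solution. On data without separated clusters, this convex program can keep every point when two would suffice. We show that multiplying the cost of each row by an independent random discount, drawn without looking at the data, removes this failure. For every nonnegative dissimilarity matrix, the nonzero rows of the exact solution then solve the underlying NP-hard problem within an expected factor $O(\log^2N)$ when $q=\ln N$. The factor is $O(\log^3N)$ when $q=\infty$, which is the facility location linear program. No rounding or thresholding is used. Up to a factor $(\log\log N)^4$, no distribution of i.i.d. weights improves the first bound for any $q\in[2,\infty]$, or the second for $q=\infty$. For $q=2$, dissimilarities in $[0,1]$ and a regularization parameter proportional to $\sqrt N$, the expected number of representatives is $O(\log N)$. Without discounts it can be $\Omega(N^{1/8})$, even for random points on a circle.

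## 1 Introduction

Summarizing a collection of images, video frames or sentences by a few of its members is a basic task in data analysis. Often the only available information is a table of pairwise dissimilarities, which need not be symmetric or metric. Elhamifar, Sapiro and Vidal [1] proposed a convex program for this setting. Its variable is a matrix of assignment probabilities, its penalty is the sum of the $\ell_q$ norms of the rows, and its output is the set of nonzero rows. The method rests on the expectation that this set is small and encodes the data well. We ask whether this can be guaranteed for every input.

Earlier guarantees fall into two groups. The first group studies the solution of the convex program under assumptions on the data. The results of [1] and its extension [2] treat extreme values of the regularization parameter and well-separated groups. Nellore and Ward [3], Awasthi et al. [4] and Del Pia and Ma [5] study integrality of the closely related $k$-median linear program on samples from disjoint balls. The last of these corrects a claim of [4] and asks what happens when clusters overlap. In regression, similarly, exact Lasso-type minimizers are known to be sparse under restricted isometry conditions [6].

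The second group allows arbitrary dissimilarities, but produces the representatives by a greedy or rounding procedure [7, 8, 9]. It achieves an approximation factor $O(\log N)$, which is the best possible order unless P = NP [10]. These results do not bound the support of the relaxed solution. For set cover, the classical guarantee for that support is the largest number of sets containing one element [11], which can be of order $N$.

In this paper, we show that after a random discount of each row, the support of the relaxed solution is itself a polylogarithmic approximation for every dissimilarity matrix. To our knowledge, this is the first such guarantee for the program of [1], or for the facility location and set cover linear programs. For $q\ge\ln N$, we determine the best worst-case factor obtainable with i.i.d. weights to be
$$\log N\cdot\min\{q,\log^2N\},$$
up to a factor $(\log\log N)^4$. We also show that $2\le q<\ln N$ gives no improvement beyond that factor. In particular, the linear program is provably worse than the choice $q=\ln N$. Our factors are larger than those of [7, 8, 9]. The contribution is that the convex minimizer attains them by itself, together with the limit on what it can attain.

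Several ingredients have precedents. Random penalty weights appear in the randomized Lasso [12]. Fixing all weights but one and examining its threshold is the argument of the isolation lemma [13]. The memorylessness of exponential perturbations is used in [14, 15]. Approximating a dual solution by a short random sample is the method of [16, 17]. There it yields sparse approximate solutions, while here it is used to bound the support of exact ones.

## 2 Problem Statement

Let $N\ge8$, and let $d_{ij}\ge0$ be the cost of encoding point $j$ by point $i$. Write $D$ for the matrix of these costs and $d_i$ for its $i$-th row. For a nonempty set $S$ of representatives, let $\operatorname{enc}(S)=\sum_j\min_{i\in S}d_{ij}$. Given $\lambda>0$, the selection problem is
$$\mathrm{OPT}=\min_S\ \operatorname{enc}(S)+\lambda|S|. \tag{1}$$

Fix $q\in[2,\infty]$, and let $p\in[1,2]$ satisfy $1/p+1/q=1$. The cost of a nonnegative vector $z$ placed in row $i$ is
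$$C_i(z)=\langle d_i,z\rangle+\lambda\|z\|_q .$$
The relaxation of (1) proposed in [1], over matrices $Z$ with rows $z_i$, is
$$V=\min\ \sum_iC_i(z_i)\quad\text{s.t.}\quad Z\ge0,\ \ \mathbf 1^\top Z=\mathbf 1^\top. \tag{2}$$

We study the *discounted program*
$$\min\ \sum_iw_i\,C_i(z_i)\quad\text{s.t.}\quad Z\ge0,\ \ \mathbf 1^\top Z=\mathbf 1^\top. \tag{3}$$
Unless stated otherwise, the weights are
$$w_i=U_i^{1/\beta},\qquad \beta=\frac{2\ln(2N)}{\varepsilon}, \tag{4}$$
where $\varepsilon\in(0,1]$ and the $U_i$ are independent and uniform on $(0,1)$. With probability at least $1-N^{-2}$, all weights lie in $[e^{-3\varepsilon/2},1]$.

Throughout, $Z$ is any solution of (3), $S$ is the set of its nonzero rows, and $K=|S|$. Note that $\operatorname{enc}(S)\le\operatorname{tr}(D^\top Z)$. The symbol $V$ always denotes the value of the undiscounted program (2), and $V\ge\lambda$. The letters $c$ and $C$ denote positive absolute constants.

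**Remark 1** *Nonnegativity is the only condition on $D$. In particular, its diagonal is arbitrary, as in [1]. All probabilities in Section 3 refer to the weights alone.*

## 3 Theoretical Analysis

We first bound the number of representatives from above, and then show that the bounds cannot be substantially improved. The proofs are in the Appendix.

The discounts have little effect on the encoding cost. For every $q$,
$$\mathbb E\operatorname{tr}(D^\top Z)\le e^{\varepsilon}V \tag{5}$$
by Lemma 2 below. The difficulty lies in $K$, because a row with tiny entries contributes almost nothing to the objective but counts fully in (1). For finite $q$, we show that a nonzero row contributes substantially on average.

**Theorem 1** *Let $2\le q<\infty$. For every $D\ge0$ and $\lambda>0$,*
$$\mathbb E K\le 2e^{\varepsilon}(q-1)(\beta+1)\,\frac V\lambda .$$

This bound depends on the curvature of the $\ell_q$ norm and says nothing about the linear program. A different argument gives a bound that is uniform in $q$.

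**Theorem 2** *Let $2\le q\le\infty$. For every $D\ge0$ and $\lambda>0$, with probability at least $1-2N^{-2}$, every solution of (3) satisfies*
$$K\le C\beta^2\ln N\cdot\frac V\lambda .$$

Since $K\le N$, the same bound holds in expectation with a larger constant.

When $q\ge\ln N$, a vector with entries in $\{0,1\}$ has $\ell_q$ norm at most $e$. Hence $V\le\operatorname{enc}(S')+e\lambda|S'|$ for every nonempty $S'$. Combining this with (5) and the two theorems gives the main guarantee. We write $\operatorname{enc}_k=\min_{|S'|\le k}\operatorname{enc}(S')$ for the optimal $k$-medoids cost.

**Corollary 1** *Let $D\ge0$ be arbitrary and $\ln N\le q\le\infty$.*

*(a) For $\varepsilon=1$ and every $\lambda>0$,*
$$\mathbb E\big[\operatorname{enc}(S)+\lambda|S|\big]\le C\ln N\cdot\min\{q,\ln^2N\}\cdot\mathrm{OPT}.$$

*(b) If $\operatorname{enc}_k>0$ and $\lambda=\varepsilon\operatorname{enc}_k/k$, then $\mathbb E\operatorname{enc}(S)\le(1+C\varepsilon)\operatorname{enc}_k$. Moreover, $\mathbb EK\le Ck\varepsilon^{-2}\ln^2N$ for $q=\ln N$, and $\mathbb EK\le Ck\varepsilon^{-3}\ln^3N$ for $q=\infty$.*

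**Remark 2** *The proof of Theorem 2 applies unchanged to matrices with at most $N$ rows and columns. It also allows entries $d_{ij}=\infty$, meaning that $z_{ij}=0$ is imposed, provided the program is feasible. Consider therefore a set cover instance with at most $N$ sets and elements and fractional cover number $\tau^*$. If the sets receive the costs (4), then with probability at least $1-2N^{-2}$ every optimal fractional cover uses $O(\tau^*\varepsilon^{-2}\log^3N)$ sets.*

For $q=2$ and bounded dissimilarities, the natural scale of $\lambda$ is $\sqrt N$, where both terms of the objective can be of order $N$. At this scale the proof of Theorem 1 gives more.

**Corollary 2** *Let $q=2$, $0\le d_{ij}\le1$ and $\lambda=\alpha\sqrt N$ with $\alpha>0$. Then*
$$\mathbb EK\le2e^{2\varepsilon}(\beta+1)\Big(1+\frac1\alpha\Big)^2,\qquad \frac{\mathbb E\operatorname{enc}(S)}N\le e^\varepsilon\min_k\Big(\frac{\operatorname{enc}_k}{N}+\alpha\sqrt k\Big).$$

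Next, we ask whether another norm or another distribution of weights could do better. In the following result, the distribution may depend on $N$ and $q$.

**Theorem 3** *Let $N$ exceed an absolute constant, let $2\le q\le\infty$, and let the weights in (3) be i.i.d. from any distribution on $(0,\infty)$. There is a matrix $D\in\{0,\infty\}^{N\times N}$ in which five points encode all points at zero cost, but for which the following holds with probability at least $0.9$. For every $\lambda>0$, every solution of (3) has*
$$K\ge c\,\frac{\ln N\cdot\min\{\max\{q,\ln N\},\ \ln^2N\}}{(\ln\ln N)^4}.$$

Here $\mathrm{OPT}\le5\lambda$, so Theorem 3 matches Corollary 1(a) up to the factor $(\ln\ln N)^4$. The best exponent of $\log N$ over all $q\in[2,\infty]$ is two, and the best exponent for the linear program is three.

**Remark 3** *On these matrices, weighting whole rows is the same as weighting only the penalty, so Theorem 3 also covers weights in the style of [12]. For a given $\lambda$, the infinite entries can be replaced by a finite number; see Appendix A.4.*

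## 4 Examples on Synthetic Data

The discounts cannot be omitted for either value of $q$ used in [1].

**Proposition 1** *(a) Let $q=\infty$ and $0<\lambda<N-1$. Let $d_{ij}=1$ if $i\equiv j+1\pmod N$, and $d_{ij}=0$ otherwise. Then $\mathrm{OPT}\le2\lambda$, but every solution of (2) has $N$ nonzero rows.*

*(b) Let $q=2$ and $\lambda=\alpha\sqrt N$, with $\alpha\in(0,1/4)$ fixed. Let $\theta_1,\dots,\theta_N$ be independent uniform angles and $d_{ij}=(1-\cos(\theta_i-\theta_j))/2$. For large $N$, with probability at least $0.99$, every solution of (2) has at least $c_\alpha N^{1/8}$ nonzero rows, where $c_\alpha>0$ depends only on $\alpha$.*

The dissimilarities in (b) are scaled squared Euclidean distances between points on a circle. With $\varepsilon=1$, the discounts reduce the expected number of representatives to $O(\log^3N)$ in (a) and to $O(\log N)$ in (b).

Example (a) also shows that the $q=\infty$ case of Theorem 1 in [1] fails as stated. The threshold $\max_i\|d_i-d_\ell\|_1/2$ given there for obtaining one representative equals $1$ for this matrix. The failure persists under a small perturbation that makes $\ell$ unique.

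## Appendix: Proofs

### A.1 Preliminaries

For $u\in\mathbb R^N_{\ge0}$, define the *score* of row $i$ by
$$s_i(u)=\max_{z\ge0,\ z\ne0}\frac{\langle u,z\rangle}{C_i(z)}.$$
If there are infinite entries, $z$ is required to vanish on them, and a row with no finite entry has score zero. By Hölder's inequality and its equality case, for $s>0$,
$$s_i(u)\le s\iff\|(u/s-d_i)_+\|_p\le\lambda. \tag{6}$$

**Lemma 1** *For any positive weights, the value of (3) is*
$$\max\{\mathbf 1^\top u:\ u\ge0,\ s_i(u)\le w_i\ \text{for all }i\}.$$
*Every optimal pair $Z,u$ satisfies $\langle u,z_i\rangle=w_iC_i(z_i)$ for all $i$. In particular, $z_i\ne0$ implies $s_i(u)=w_i$. The same holds after deleting rows, as long as the program remains feasible.*

*Proof.* The objective is convex and the constraints are linear, so strong duality holds. Introduce multipliers $u$ for the column sums. The infimum of $w_iC_i(z)-\langle u,z\rangle$ over $z\ge0$ is zero if $\|(u/w_i-d_i)_+\|_p\le\lambda$, and is $-\infty$ otherwise. Replacing $u$ by $u_+$ preserves these constraints. Finally, the duality gap is the sum of the nonnegative terms $w_iC_i(z_i)-\langle u,z_i\rangle$. ∎

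**Lemma 2** *For the weights (4), let $w_{\min}=\min_iw_i$. Then $\sum_iC_i(z_i)\le V/w_{\min}$, and $\mathbb E\,w_{\min}^{-r}\le e^{r\varepsilon}$ for $r\in\{1,2\}$.*

*Proof.* The value of (3) is at most $V$ because $w_i\le1$, which gives the first claim. Also, $\mathbb Ew_{\min}^{-\beta/2}\le\sum_i\mathbb EU_i^{-1/2}=2N$. Since $\beta\ge4$, Jensen's inequality gives $\mathbb Ew_{\min}^{-r}\le(2N)^{2r/\beta}=e^{r\varepsilon}$. ∎

### A.2 Proofs of Theorem 1 and Corollary 2

**The threshold of a row.** Fix $i$ and all weights other than $w_i$. Let $Z^\circ,u$ be an optimal pair for the program with row $i$ deleted, and let $V^\circ=\mathbf 1^\top u>0$ be its value. Put $t_i=s_i(u)>0$. This number does not depend on $w_i$.

If $w_i>t_i$, then $u$ is optimal for the full dual and its $i$-th constraint is slack. Row $i$ then vanishes in every solution. Hence
$$K\le\#\{i:w_i\le t_i\}. \tag{7}$$

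**The cost of a row below its threshold.** Let $v\ge0$ attain $s_i(u)$, scaled so that $\|v\|_\infty=1$. We claim that every solution of (3) satisfies
$$C_i(z_i)\ge\frac{C_i(v)}{2(q-1)}\Big(1-\frac{w_i}{t_i}\Big)_+ . \tag{8}$$

We may assume $w_i<t_i$. For $\eta\in[0,1]$, form a feasible matrix by putting $\eta v$ in row $i$ and multiplying column $j$ of $Z^\circ$ by $1-\eta v_j$.

Consider a nonzero row $z_l^\circ$, and set $\pi_j=(z^\circ_{lj}/\|z^\circ_l\|_q)^q$, so that $\sum_j\pi_j=1$. By Lemma 1, this row maximizes $\langle u,z\rangle-w_lC_l(z)$ over $z\ge0$. Differentiating in its positive coordinates gives, for every $j$,
$$u_jz^\circ_{lj}=w_ld_{lj}z^\circ_{lj}+w_l\lambda\|z^\circ_l\|_q\,\pi_j . \tag{9}$$

Let $g_j=1-\eta v_j+\frac{q-1}2\eta^2v_j$. Since $q\ge2$ and $v_j^2\le v_j$, Taylor's theorem gives $(1-\eta v_j)^q\le1+q(g_j-1)$. Using $x^{1/q}\le1+(x-1)/q$, the new row $l$ has norm
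$$\|z^\circ_l\|_q\Big(\sum_j\pi_j(1-\eta v_j)^q\Big)^{1/q}\le\|z^\circ_l\|_q\sum_j\pi_jg_j .$$
By (9) and $1-\eta v_j\le g_j$, its weighted cost is at most $\sum_ju_jz^\circ_{lj}g_j$.

Sum over $l$, add the cost of row $i$, and use $\langle u,v\rangle=t_iC_i(v)$. The value $W$ of (3) satisfies
$$W\le V^\circ-C_i(v)\Big[\eta(t_i-w_i)-\frac{q-1}2\eta^2t_i\Big].$$
The choice $\eta=(t_i-w_i)/((q-1)t_i)\in[0,1]$ gives
$$V^\circ-W\ge C_i(v)\frac{(t_i-w_i)^2}{2(q-1)t_i}.$$
On the other hand, every solution $Z$ satisfies
$$V^\circ=\sum_l\langle u,z_l\rangle\le\sum_{l\ne i}w_lC_l(z_l)+t_iC_i(z_i)=W+(t_i-w_i)C_i(z_i).$$
These two inequalities prove (8).

**Averaging.** If $t_i\le1$, then conditionally on $w_i\le t_i$ the ratio $w_i/t_i$ has the law of $U^{1/\beta}$, whose mean is $\beta/(\beta+1)$. If $t_i>1$, then $1-w_i/t_i\ge1-w_i$. In both cases,
$$\Pr(w_i\le t_i)\le(\beta+1)\,\mathbb E(1-w_i/t_i)_+ .$$
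Together with (7), this gives
$$\mathbb EK\le(\beta+1)\,\mathbb E\sum_i(1-w_i/t_i)_+ . \tag{10}$$
Since $C_i(v)\ge\lambda$, (8) and Lemma 2 bound the sum by $2(q-1)V/(\lambda w_{\min})$. Taking expectations proves Theorem 1. ∎

**Proof of Corollary 2.** For $q=2$, the equality case of Cauchy–Schwarz gives
$$z^\circ_{lj}=\frac{\|z_l^\circ\|_2}{\lambda}(u_j/w_l-d_{lj})_+\ge\frac{\|z_l^\circ\|_2}{\lambda}(u_j-1)_+ .$$
Sum over $l$ and use $\sum_l\|z_l^\circ\|_2\ge\sqrt N$. This yields $u_j\le1+\alpha$.

Likewise, $v$ is proportional to $(u/t_i-d_i)_+$. This vector has norm $\lambda$ and entries at most $(1+\alpha)/t_i$, so $C_i(v)\ge\lambda^2t_i/(1+\alpha)$. Only indices with $t_i>w_i\ge w_{\min}$ contribute to (10). Thus (8) and Lemma 2 give
$$\sum_i(1-w_i/t_i)_+\le\frac{2(1+\alpha)V}{\lambda^2w_{\min}^2}.$$
Using one representative shows $V\le N(1+\alpha)$, and the bound on $\mathbb EK$ follows. Using the best $k$ representatives shows $V\le\operatorname{enc}_k+\lambda\sqrt{kN}$. Together with (5), this gives the second bound. ∎

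### A.3 Proof of Theorem 2

An optimal dual vector reveals the weight of every selected row, since $s_i(u)=w_i$ there. We show that a short description of $u$ approximately preserves all scores, and that no short description can reveal this much about many independent weights.

We may assume $V/\lambda\le N$ and $\beta\le N$, as otherwise the claim follows from $K\le N$. Write $w_i=e^{-\xi_i/\beta}$, where the $\xi_i$ are independent standard exponentials. Let $\mathcal G$ be the event that all $\xi_i\le3\ln N$. It has probability at least $1-N^{-2}$, and on it all $w_i>1/5$.

In Steps 1–3 we fix weights in $\mathcal G$ and an optimal dual vector $u^*$. Note that $\mathbf 1^\top u^*\le V$.

**Step 1: a short description.** Round each entry of $u^*$ down to a multiple of $\lambda/(100N\beta)$, and call the result $u$. Since $\|z\|_1\le N\|z\|_q$, each score decreases by at most $1/(100\beta)$. Define
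$$\hat s_i=\max\{s_i(u),1/5\},\qquad y_i=\beta\ln(w_i/\hat s_i).$$
Then $y_i\ge0$ for all $i$. By Lemma 1, $y_i\le1$ whenever row $i$ is nonzero in some solution.

Make $m=\lceil1800\beta^2V/\lambda\rceil$ independent draws. Each returns the pair $(j,u_j)$ with probability $u_j/V$, and is blank with the remaining probability. Call the resulting sequence a *sketch*. There are at most $100N^3$ possible nonzero values of $u_j$. All sketches therefore belong to one set of size at most $N^{7m}$, which does not depend on the weights.

For $s\ge1/5$, put
$$a_{ij}(s)=\min\Big\{2,\Big(\frac{(u_j/s-d_{ij})_+}{\lambda}\Big)^p\Big\},\qquad F_i(s)=\frac Vm\sum_{(j,u_j)\text{ drawn}}\frac{a_{ij}(s)}{u_j}.$$
The function $F_i$ is continuous and nonincreasing, and its mean is $\sum_ja_{ij}(s)$. Since $\min\{2,x^p\}\le2x$, each draw contributes between $0$ and $b=1/(180\beta^2)$.

Let $\tilde s_i$ be the largest $s\in[1/5,1]$ with $F_i(s)\ge1$, or $1/5$ if there is none. It can be computed from the sketch without knowing the weights.

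**Step 2: accuracy.** Let $\zeta_i=\beta\ln(\tilde s_i/\hat s_i)$. We claim that, over the random sketch,
$$\Pr(\zeta_i>t)\le e^{-10t^2}\quad(t>0),\qquad\Pr(\zeta_i<-1)\le e^{-90}. \tag{11}$$

The first event requires $t/\beta<\ln5$ and $F_i(\hat s_ie^{t/\beta})\ge1$. Multiplying $s$ by $e^x$, with $x\ge0$, multiplies $(u_j/s-d_{ij})_+$ by at most $e^{-x}$. By (6), the mean $\mu$ of $F_i(\hat s_ie^{t/\beta})$ is therefore at most $e^{-t/\beta}\le1-t/(3\beta)$. Its variance is at most $b\mu$. Bernstein's inequality bounds the probability by
$$\exp\Big(-\frac{(1-\mu)^2}{2b}\Big)\le e^{-10t^2}.$$

The second event requires $s':=\hat s_ie^{-1/\beta}>1/5$ and $F_i(s')<1$. In that case $\hat s_i=s_i(u)$, so (6) and continuity give $\sum_ja_{ij}(\hat s_i)=1$. Each term is at most $1$ and $e^{1/\beta}\le2$, so $a_{ij}(s')\ge e^{1/\beta}a_{ij}(\hat s_i)$. The mean $\mu$ of $F_i(s')$ is thus at least $e^{1/\beta}$, which implies $(\mu-1)^2/\mu\ge\beta^{-2}$. The Chernoff lower-tail bound gives
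$$\exp\Big(-\frac{(\mu-1)^2}{2b\mu}\Big)\le e^{-90}.$$

**Step 3: some sketch makes a test statistic large.** Define
$$\psi(x)=\begin{cases}1+\frac12e^{2(x-1)},&x\le1,\\[2pt] \frac12,&x>1.\end{cases}$$
For a sketch, let $\sigma_i=-\beta\ln\tilde s_i\ge0$ and
$$\Psi=\prod_i\psi(\xi_i-\sigma_i).$$
Observe that $\xi_i-\sigma_i=\zeta_i-y_i$. When $|\zeta_i|\le1$, we have $\ln\psi(\zeta_i-y_i)\ge\frac14e^{-4-2y_i}$. The logarithm is negative only when $\zeta_i>1+y_i$, and it then equals $-\ln2$. By (11),
$$\mathbb E_{\rm sketch}\ln\psi(\zeta_i-y_i)\ge\tfrac18e^{-4-2y_i}-e^{-10(1+y_i)^2}\ge0.002\,e^{-2y_i}.$$
This is positive for every row, and exceeds $1/4000$ for every row used by a solution. Hence, for each weight vector in $\mathcal G$ and each solution, some sketch has $\Psi\ge e^{K/4000}$.

**Step 4: a fixed sketch rarely does.** Now fix a sketch and let the weights be random, without conditioning on $\mathcal G$. For fixed $\sigma\ge0$,
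$$\mathbb E\psi(\xi_i-\sigma)-1=\frac{e^{-\sigma}}2\Big(\int_{-\sigma}^1e^{x-2}\,dx-e^{-1}\Big)\le0 .$$
By independence, $\mathbb E\Psi\le1$. Markov's inequality and a union bound show that, with probability at least $1-N^{-2m}$, every sketch has $\Psi\le N^{9m}$.

Together with Step 3, this gives $K\le36000\,m\ln N$ with probability at least $1-2N^{-2}$. ∎

### A.4 Proof of Theorem 3

**Set systems.** We construct set systems with $o(N)$ sets and elements, in which at most four sets cover all elements. Each becomes a dissimilarity matrix as follows. The points are the sets, the elements, one hub, and padding. Put $d_{ij}=0$ if $i$ is a set containing the element $j$, or if $i$ is the hub and $j$ is not an element. All other entries are infinite.

The hub row is forced and does not interact with the others, so we ignore it. The solutions do not depend on $\lambda$, and we take $\lambda=1$. The dual constraint of a set $P$ is then $\|u|_P\|_p\le w_P$.

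To justify Remark 3, replace $\infty$ by a finite $L$. Every dual feasible vector has $u_j\le\lambda\max_lw_l$, because each column contains a zero. By Lemma 1, $z_{ij}>0$ requires $u_j\ge w_id_{ij}$. The solutions are therefore unchanged when $L\min_lw_l>\lambda\max_lw_l$, which has probability at least $0.99$ for large $L$.

**A narrow range of weights.** Write $w_i=Q(U_i)$, where $Q$ is the quantile function of the weight distribution. Set
$$M_0=\lceil\ln^4N\rceil,\quad G=\lceil\ln^5N\rceil,\quad T=\Big\lfloor\frac{\ln N}{4\ln G}\Big\rfloor,\quad\gamma=\frac{100(\ln\ln N)^2}{\ln N}.$$
For $0\le m\le T$, let $\pi_m=G^{-m}/100$ and $n_m=\lceil\ln(100M_0)/\pi_m\rceil\le N^{1/3}$.

Suppose first that $Q(\pi_0)>M_0Q(\pi_T)$. Take $M_0$ elements, one set $P$ containing them all, and $n_T$ copies of each singleton. With probability at least $0.98$, we have $w_P\ge Q(\pi_0)$ and every singleton has a copy of weight at most $Q(\pi_T)$. Every dual feasible $u$ then satisfies $\|u\|_p\le M_0Q(\pi_T)<w_P$. No solution uses $P$, so $K\ge M_0$, which suffices.

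Otherwise, some $m<T$ satisfies
$$Q(\pi_m)/Q(\pi_{m+1})\le M_0^{1/T}\le1+\gamma.$$
Rescale the weights so that $Q(\pi_{m+1})=1$. The remaining constructions use $M\le M_0$ *classes*, each consisting of $n_m$ identical sets, and at most four *planted* sets. With probability at least $0.94$,
$$\text{all sets have weight}\ge1,\text{ and each class has a set of weight}\le1+\gamma. \tag{12}$$
Indeed, some planted set has $U_i<\pi_0$ with probability at most $0.04$. Some class has no $U_i\le\pi_m$ with probability at most $M_0e^{-\pi_mn_m}\le0.01$. Some class member has $U_i<\pi_{m+1}$ with probability at most $M_0n_m\pi_{m+1}\le0.01$. We assume (12) from now on.

**Case 1: $q\le1/\gamma$.** Let $h=\lceil1/\gamma\rceil$, $M=\lfloor h/(5\gamma)\rfloor$ and $\rho=h/M\ge5\gamma$. Create $R=\lceil\sqrt N\rceil$ *common* elements, which belong to every class. For each $h$-subset of the classes, create one *rare* element belonging to exactly those classes. The number of rare elements is $n\le M^h\le N^{1/8}$. One planted set consists of all rare elements, so two sets cover everything.

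Let $u$ be dual optimal. Let $a$ and $b$ be its $\ell_p$ norms on the common and rare elements, respectively. Averaging the constraints of the cheapest set in each class gives
$$a^p+\rho b^p\le(1+\gamma)^p. \tag{13}$$
In particular, $b\le1/\gamma$.

By the triangle inequality and (12), covering the common elements costs at least $R^{1/q}$. Hence
$$R^{1/q}\le\mathbf 1^\top u\le R^{1/q}a+n^{1/q}b .$$
Since $(n/R)^{1/q}\le N^{-\gamma/4}\le\gamma^2$, we obtain $a\ge1-\gamma$. Now (13) and $p\le2$ give
$$\rho b^p\le(1+\gamma)^p-(1-\gamma)^p\le4\gamma,$$
so $b<1$. The planted constraint is slack, and no solution uses the planted set. The classes used must therefore meet every $h$-subset, so
$$K\ge M-h+1\ge\frac1{10\gamma^2}.$$
As $q\le\ln N$ in this case, this is the claimed bound.

**Case 2: $q>1/\gamma$.** Let $M=M_0$, $n=\lceil\sqrt N\rceil$, $\theta_0=\frac12-\gamma$ and
$$r=\min\{\lceil q\gamma\rceil,\lfloor(\ln N)/20\rfloor\}.$$

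*Claim.* There are subsets $A_1,\dots,A_n$ of $\{1,\dots,M\}$, each of size at least $\theta_0M$, with the following property. For every integer $k\ge r$ and every probability vector $x\in\mathbb R^M$ with at most $k$ nonzero entries, at least a fraction $e^{-4r}$ of these subsets satisfy
$$x(A)\le\frac12-\frac16\sqrt{r/k}. \tag{14}$$

To prove the claim, choose the subsets independently and uniformly. Hoeffding's inequality gives the size condition with probability $1-o(1)$.

For fixed $x$, write $x(A)=\frac12+\frac12\sum_ix_i\epsilon_i$ with independent signs. We use the standard blocking argument for Rademacher sums; see [18]. Split the support of $x$ into $r$ possibly empty blocks of size at most $2k/r$. By the Paley–Zygmund inequality and symmetry, the signed sum over a block $B$ is at most $-\|x|_B\|_2/2$ with probability at least $3/32$. Also, $\sum_B\|x|_B\|_2\ge\sqrt{r/(2k)}$. Thus (14) has probability at least $(3/32)^r\ge N^{-1/8}$.

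The events (14) are halfspaces in $\mathbb R^M$, a family of VC dimension at most $M+1$. By the Vapnik–Chervonenkis inequality [19], with probability $1-o(1)$ all their empirical frequencies are within $O(\sqrt{M\ln n/n})\le N^{-1/5}$ of their probabilities. Each frequency is then at least $\frac12(3/32)^r\ge e^{-4r}$. This proves the claim.

For each $A_l$, create four elements that belong to exactly the classes in $A_l$. For $t=1,\dots,4$, the $t$-th planted set contains the $t$-th element of every such group.

*No solution uses a planted set.* Delete the planted sets. By convexity and symmetry, the resulting dual has an optimal $u$ that is constant on each group of four. Averaging over the classes gives $\theta_0\|u\|_p^p\le(1+\gamma)^p$. Every planted set $P$ therefore has $\|u|_P\|_p^p=\|u\|_p^p/4<1$. So $u$ is optimal for the full dual, and all planted constraints are slack.

*An upper bound on the value.* Assign each element equally to the cheapest sets of the classes that contain it. At most $M$ rows are used, and all entries are at most $1/(\theta_0M)$. For finite $q$, Hölder's inequality gives
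$$\sum_i\|z_i\|_q\le M^{1/p}\Big(\sum_{i,j}z_{ij}^q\Big)^{1/q}\le(4n)^{1/q}\theta_0^{-1/p}.$$
The resulting bound is immediate for $q=\infty$. Hence the optimal value is at most $(1+\gamma)(4n)^{1/q}\theta_0^{-1/p}$.

*A lower bound on the value.* Take a solution with $K$ nonzero rows, and let $k=\max\{K,r\}$. Put $y_i=\|z_i\|_q$ and $Y=\sum_iy_i$. By (12), the value is at least $Y$.

Apply the claim to the class totals of $y/Y$. We obtain a set $J$ of at least $4ne^{-4r}$ elements, each satisfying
$$\sum_{i\ni j}y_i\le\theta Y,\qquad\theta=\frac12-\frac16\sqrt{r/k}.$$
For finite $q$ and $j\in J$, Hölder's inequality over the nonzero rows gives
$$1=\Big(\sum_{i\ni j}z_{ij}\Big)^q\le(\theta Y)^{q-1}\sum_iy_i(z_{ij}/y_i)^q .$$
Summing over $J$ yields $Y\ge|J|^{1/q}\theta^{-1/p}$. For $q=\infty$, the same conclusion follows from $1\le\theta Y$.

Comparing the two bounds and using $r/q\le2\gamma$, we find
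$$(\theta_0/\theta)^{1/p}\le(1+\gamma)e^{4r/q}\le e^{9\gamma}.$$
Thus $\theta\ge\theta_0e^{-18\gamma}\ge\frac12-10\gamma$, that is, $\sqrt{r/k}\le60\gamma<1$. It follows that $k=K$ and
$$K\ge\frac r{3600\gamma^2}.$$
Since $r\ge1$ and $r\ge c\min\{q\gamma,\ln N\}$, this proves the theorem. ∎

### A.5 Proof of Proposition 1

**(a)** Any two points encode all points at zero cost, so $\mathrm{OPT}\le2\lambda$. For feasible $Z$, let $y_i=\|z_i\|_\infty$ and $Y=\sum_iy_i$. The encoding cost is at least
$$\Delta=\sum_i(1-Y+y_i)_+\ge N-(N-1)Y .$$
The objective is therefore at least
$$\lambda Y+\Delta\ge\lambda\Big(Y+\frac\Delta{N-1}\Big)\ge\frac{\lambda N}{N-1}.$$
Spreading every column equally over its zero-cost entries attains this value. Equality forces $\Delta=0$ and $Y=N/(N-1)$, and hence $y_i=1/(N-1)$ for all $i$.

**(b)** Constants in this proof may depend on $\alpha$. Put $\delta=N^{-1/2}$. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], with probability at least $0.99$ the empirical distribution function of the angles is uniformly within $O(\delta)$ of the true one. On this event, the sample average of every $O(1)$-Lipschitz function is within $O(\delta)$ of its mean.

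Let $\kappa(\theta)=(\tau-\frac12+\frac12\cos\theta)_+$, where $\tau$ is chosen so that $\kappa^2$ has mean $\alpha^2$. Since $\alpha<1/4$, we have $0<\tau<1/2$. Put $t_{ij}=\kappa(\theta_i-\theta_j)$, and let $\bar\kappa$ be the mean of $\kappa$. Uniformly in $i$ and $j$,
$$\|t_i\|_2=\lambda(1+O(\delta)),\qquad\sum_it_{ij}=N\bar\kappa(1+O(\delta)).$$

Since $d_{ij}\ge\tau-t_{ij}$, the objective of any feasible $Z$ is at least
$$N\tau+\sum_i\big(\lambda\|z_i\|_2-\langle t_i,z_i\rangle\big). \tag{15}$$
For $z_{ij}=t_{ij}/\sum_lt_{lj}$, the objective equals (15) and each summand is $O(\delta)$. Hence $V\le N\tau+O(N\delta)$.

Now let $Z$ be a solution of (2) with $K$ nonzero rows. Then $\sum_i\|z_i\|_2\le V/\lambda=O(\sqrt N)$. For each nonzero row, let $e_i=z_i/\|z_i\|_2-t_i/\|t_i\|_2$. Its summand in (15) equals
$$\|z_i\|_2\Big(\lambda-\|t_i\|_2+\tfrac12\|t_i\|_2\|e_i\|_2^2\Big),$$
so $\sum_i\|z_i\|_2\|e_i\|_2^2=O(\delta\sqrt N)$.

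Define
$$f(\theta)=\sum_i\frac{\|z_i\|_2}{\|t_i\|_2}\,\kappa(\theta_i-\theta).$$
The vector $(1-f(\theta_j))_j$ equals $\sum_i\|z_i\|_2e_i$. By Cauchy–Schwarz, its squared norm is $O(N\delta)$. The coefficients of $f$ sum to $O(1)$, so $(f-1)^2$ is $O(1)$-Lipschitz. Therefore $\int_0^{2\pi}(f-1)^2=O(\delta)$.

The kinks of $f$ divide the circle into at most $2K$ arcs. On each arc, $f''+f\le0$ because $\tau<1/2$. Parametrize an arc by $[0,h]$, and let $\varphi(x)=\sin^2(\pi x/h)$. Integration by parts gives
$$\int_0^h(f-1)(\varphi''+\varphi)=\int_0^h(f''+f)\varphi-\int_0^h\varphi\le-\frac h2 .$$
Since $\int_0^h(\varphi''+\varphi)^2=O(h^{-3})$, Cauchy–Schwarz gives $\int_0^h(f-1)^2\ge ch^5$. Summing over the arcs and using convexity, we obtain $K^{-4}=O(\delta)$. Hence $K\ge c_\alpha N^{1/8}$. ∎
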